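# Community Pricing of Deferrable Demand without the Light-Traffic Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an energy community under Net Energy Metering in which a coordinator posts one tariff for all members and each household schedules electric vehicle charging with deadlines. Other loads are price-inelastic. Jeon, Tong, and Zhao proved that their Threshold Pricing Rule is asymptotically optimal in light traffic. We show that, for their rule, the traffic bound cannot be relaxed by any constant factor, and we construct a rule that needs no traffic condition. It uses convex tariffs computed from a known stochastic model. Suppose that the $N$ households are i.i.d. given a finite-state weather process and have integrable net generation. Then the rule is individually rational and almost surely revenue adequate for every $N$, and its per-household gap to the centralized optimum vanishes under every choice of best responses. The gap is $O(N^{-1/2})$ under finite variance. Without common weather, it is exponentially small under exponential moments and generic mean generation. If the community's data have finite support and are made public, the same tariff construction attains the centralized optimum exactly for every $N$, at the cost of solving the centralized problem.

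## I. Introduction

We study whether a uniform tariff can lead self-interested households to the schedule that a central planner would choose. The households form an energy community, which the utility bills as one customer under Net Energy Metering (NEM). The coordinator's internal tariff must cover the utility bill in every interval (*revenue adequacy*). It must also leave each member at least as well off as under stand-alone NEM (*individual rationality*).

Jeon, Tong, and Zhao [1] posed this question as a bilevel stochastic dynamic program and proposed the Threshold Pricing Rule (TPR). Their optimality theorem [1, Thm. 2] assumes i.i.d. households, electric vehicle (EV) arrival probability $\alpha$, stays of at most $\bar T$ intervals, charging limit $\bar c$, and stationary net generation with mean $\theta$. It states that the per-household gap between TPR and the centralized optimum tends to zero if
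$$\alpha\,\bar c\,\bar T<\theta. \tag{1}$$

Under (1), a large community almost always has enough generation to charge every connected EV at full rate. We treat the general case, in which vehicles compete for scarce generation.

Two difficulties arise. First, optimal linear prices leave households indifferent among many schedules, some of which are costly for the community. Second, revenue adequacy must hold even when the aggregate load is far from its mean. The tariff must then change, and households anticipate the change. We address the first difficulty with tariffs whose curvature pays for itself. We address the second with a revenue test that does not depend on the households' actions.

### A. Related works

The closest results are [1] and its sequel [2], which treats price-elastic loads jointly with EV charging. Both require light traffic and prove no convergence rate, although both observe exponential decay in simulations. They build on NEM-based community pricing without deadlines [3], [4].

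Singh, Kumar, and Xie [5] support the welfare optimum of stochastic dynamic agents by state-contingent linear prices, using iterated bids and announced allocations. That optimal prices alone need not induce optimal actions is classical [6], and was shown for batteries in [7]. Jennergren [8] resolved this for linear programs by using increasing price schedules. A related quadratic penalty is used for EV charging in [9].

Our tariffs use Jennergren's idea and the principle of exact regularization [10], [11]. The new requirement is that the perturbed tariff stay below NEM and still cover the utility bill.

Our lower bound is a Lagrangian relaxation of the kind used for weakly coupled dynamic programs [12]. In that literature, gaps of order $N^{-1/2}$ are standard, and faster rates are known under further conditions [13]–[15]. Those results let a central controller choose the actions and have no incentive or revenue constraints.

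### B. Summary of results and contributions

*1) The reach of threshold pricing.* When net generation is bounded below, TPR converges exponentially under a condition weaker than (1). However, its gap can stay positive when (1) is violated by an arbitrarily small factor (Proposition 1). Some knowledge of the model is necessary in general (Proposition 2).

*2) Tariffs that implement the optimum.* We construct uniform convex tariffs under which every best response solves the large-community scheduling problem (Theorem 1). For public, finitely supported data, they give zero gap at every community size (Corollary 1).

*3) Optimality at every traffic level.* Our main result is Theorem 2. For households that are i.i.d. given the weather, the Certified Pricing Rule (CPR) is feasible and asymptotically optimal, with the rates stated in the abstract. It removes condition (1) and stationarity, and it allows weather-induced correlation. Charging decisions cannot move the tariff, so no price-taking assumption is needed.

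CPR gives up some of TPR's simplicity. It uses the model and keeps a memory of past data. Its tariffs are curved, and a household's response solves a single-household dynamic program. Price-elastic loads are not covered.

## II. Problem Formulation

### A. Household demand and energy resources

There are $N$ households and a fixed horizon of $T$ intervals. Household $i$ has net renewable generation $g_{i,t}\in\mathbb R$, which is its generation minus its inelastic load.

Each household has one charger. An EV arrives with a demand $D$ and a window of consecutive intervals ending by $T$. As in [1], it occupies the charger for the whole window. Let $d_{i,t}$ be its remaining demand and $\tau_{i,t}$ the number of intervals left.

The charge is $c_{i,t}\in[0,\min\{d_{i,t},\bar c\}]$, and demand $d$ left at the deadline costs $q(d)$. The net consumptions of the household and the community are $z_{i,t}=c_{i,t}-g_{i,t}$ and $Z_t=\sum_i z_{i,t}$.

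### B. Tariffs and costs

The utility charges $P_\pi(Z_t)$, where
$$P_\pi(z)=\max\{\pi^+z,\pi^-z\},\qquad 0<\pi^-<\pi^+,\qquad \Delta:=\pi^+-\pi^-.$$
In each interval the coordinator posts a tariff $P$, and household $i$ then pays $P(z_{i,t})$. We call $P$ *admissible* if it is convex, $P(0)=0$, and its slopes lie in $[\pi^-,\pi^+]$. Every admissible tariff satisfies $P\le P_\pi$.

### C. Distributed scheduling as bilevel optimization

A pricing rule $\chi$ chooses tariffs from the data observed so far. A *best response* minimizes a household's expected payments and penalties over all policies adapted to its information. Both levels may thus use memory.

The rule is *individually rational* if each household's optimal expected cost is at most its optimal expected cost under $P_\pi$. It is *revenue adequate* if, almost surely, the posted tariff satisfies $\sum_iP(z_{i,t})\ge P_\pi(Z_t)$ in every interval.

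Let $V^N$ be the least expected community cost (utility payments plus penalties) over nonanticipative centralized policies. Let $V^{N,\chi}$ be the corresponding cost under $\chi$, and put
$$\operatorname{Gap}_N(\chi)=\big(V^{N,\chi}-V^N\big)/N\ \ge 0 .$$
For CPR, $V^{N,\chi}$ is the supremum over all profiles of best responses. For TPR, it is evaluated at the responses given in [1].

### D. Model assumptions

**A1.** The penalty is convex with $q(0)=0$ and $q'(0)>\pi^+$. A job with a window of length $\tau$ has $D\le\tau\bar c$.

**A2.** In interval $t$, a finite-valued public *weather* variable $w_t$ is drawn from a law depending only on past weather. Then the household data $\xi_{i,t}$, with values in a Borel space, are drawn independently across $i$. They come from a common kernel that depends on the weather so far and on the household's own past data. The data determine arrivals, demands, windows, and $g_{i,t}$, and $\mathbb E|g_{i,t}|<\infty$.

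**A3.** The model is known, and the coordinator observes all data truthfully. Household $i$ observes the coordinator's broadcasts and $\mathcal H_{i,t}=\sigma(w_s,\xi_{i,s}:s\le t)$.

**A4.** As in [1], any surplus is returned ex post and does not enter the households' objectives.

The setting of [1, Thm. 2], with chargers initially empty as in its proof, is a special case of A2 with constant $w_t$. We call constant $w_t$ the case of *no weather*. Different household types can be included in $\xi_{i,1}$.

Define
$$m=\max\{d-(\tau-1)\bar c,0\},\qquad M=\min\{d,\bar c\}.$$
A schedule completes all jobs exactly when it always charges in $[m,M]$. Under admissible tariffs, every optimal schedule, individual or centralized, does so almost surely [1, Lemma 1]. Indeed, raising the charge to $m$ whenever necessary removes a shortfall $x>0$ at cost at most $\pi^+x<q(x)$. From now on, all schedules complete their jobs.

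## III. The Reach of Threshold Pricing

TPR and its responses [1, Prop. 1] depend on the aggregate generation:

- If $\sum_ig_{i,t}\le\sum_im_{i,t}$, the tariff is $\pi^+z$ and households charge $m_{i,t}$.
- If $\sum_ig_{i,t}>\sum_iM_{i,t}$, the tariff is $\pi^-z$ and households charge $M_{i,t}$.
- Otherwise the tariff is $P_\pi$, and household $i$ charges the projection of $g_{i,t}$ onto $[m_{i,t},M_{i,t}]$.

**Proposition 1 (Convergence and failure of TPR).** *Assume no weather.*

*(a) Let $c^{\max}$ be the schedule that always charges $M$. If $\mathbb E c^{\max}_{i,t}<\mathbb E g_{i,t}$ for all $t$, then $\operatorname{Gap}_N(\mathrm{TPR})\to0$. The convergence is exponential if the $g_{i,t}$ are bounded below.*

*(b) For every $\delta>0$ there is a model with constant arrival probability, i.i.d. bounded generation, and $\alpha\bar c\bar T<(1+\delta)\theta$, in which $\liminf_N\operatorname{Gap}_N(\mathrm{TPR})>0$.*

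Condition (1) implies the hypothesis of (a), because a charger is occupied with probability at most $\alpha\bar T$. In (b), a household with slack uses its own generation while the community imports for an urgent neighbor.

The schedule induced by TPR does not depend on the model. This property cannot be kept in general, for a reason familiar from online deadline scheduling [16].

**Proposition 2 (Model knowledge is necessary).** *There are two models with no weather, time-varying generation, and the same first-interval data law, with the following property. If the first-interval charges are the same function of the observed data in both models, then the larger of the two gaps is at least $\Delta/4-o(1)$.*

Proofs not given in the text are in the Appendix.

## IV. Optimal Scheduling and Its Implementation

### A. Large-community scheduling problem

A *node* $n$ is a weather history $(w_1,\dots,w_t)$ of probability $p_n>0$, and $n_t$ denotes the current node. We write $\mathbb E_n$ for expectation given $n$. Inside $\mathbb E_n$, the variables $c$, $g$, and $z$ refer to the last interval of $n$. With no weather, nodes are simply intervals.

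Consider one household and drop the index $i$. Let $\mathcal A$ be the convex set of its $\mathcal H_t$-adapted schedules, and let $y_n(c)=\mathbb E_nz$. The large-community problem is
$$v=\min_{c\in\mathcal A}\ \sum_np_nP_\pi\big(y_n(c)\big). \tag{2}$$

For prices $\lambda_n\in[\pi^-,\pi^+]$, define
$$L(c)=\sum_np_n\lambda_ny_n(c),\qquad \mathcal A_\lambda=\arg\min_{\mathcal A}L,\qquad \ell_n(z)=P_\pi(z)-\lambda_nz .$$
Let $\sigma_n=1$ if $\lambda_n=\pi^+$, let $\sigma_n=-1$ if $\lambda_n=\pi^-$, and let $\sigma_n=0$ otherwise. The function $\ell_n$ is convex, nonnegative, and $\Delta$-Lipschitz, with $\ell_n(0)=0$. If $\sigma_n\ne0$, then $\ell_n(z)=\Delta(-\sigma_nz)_+$.

**Proposition 3 (Shadow prices).** *There are prices $\lambda_n\in[\pi^-,\pi^+]$, a schedule $c^{s}\in\mathcal A_\lambda$, and $\Gamma<\infty$ such that:*

1. *$\min_{\mathcal A}L=v$, and $V^N\ge Nv$ for all $N$.*
2. *$\operatorname{sign}y_n(c^s)=\sigma_n$ for all $n$, and $y(c^s)$ is in the relative interior of $y(\mathcal A_\lambda)$.*
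3. *For each $c\in\mathcal A$ there is $c'\in\mathcal A_\lambda$ with $\mathbb E\sum_t|c_t-c'_t|\le\Gamma\,(L(c)-v)$.*

We fix these prices from now on.

### B. Implementing tariffs

Linear prices are not enough. Take $T=2$ and $\bar c=1$. Let half of the households generate $1/2$ in each interval and have no EV. Let the others generate nothing and need one unit over the two intervals. The community should split the charging evenly. Unequal linear prices send every EV to the same interval, and equal prices permit this as well.

Curvature breaks such ties. However, when the community imports, adding a quadratic term to $\pi^+z$ raises the tariff above NEM, while discounts must be paid for. Our construction pays for discounts to importing households by a small charge on exporting households. At nodes where no such revenue is available, it uses NEM itself.

Put $G=1+\bar c+\max_t|g_t|$.

**Theorem 1 (Implementation by every best response).** *Under A1–A4 there are a set $K$ of nodes, admissible tariffs $P_n$ with $P_n=P_\pi$ for $n\in K$, a schedule $c^\circ\in\mathcal A$, and $C<\infty$ with the following properties. Write $z^\circ=c^\circ-g$ and $J(c)=\sum_np_n\mathbb E_nP_n(z)$. For every $n\notin K$,*
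$$\operatorname{sign}y_n(c^\circ)=\sigma_n\quad\text{and}\quad\mathbb E_nP_n(z^\circ)>P_\pi\big(y_n(c^\circ)\big). \tag{3}$$
*For every $c\in\mathcal A$,*
$$L(c)-v+\sum_{n\in K}p_n\mathbb E_n\ell_n(z)+\sum_{n\notin K}p_n\mathbb E_n\frac{(c-c^\circ)^2}{G^2}\ \le\ C\big(J(c)-J(c^\circ)\big). \tag{4}$$
*In particular, $c^\circ$ minimizes $J$. Every minimizer of $J$ solves (2) and equals $c^\circ$ almost surely at the nodes outside $K$.*

Treating the data of the whole community as the weather gives an exact result.

**Corollary 1 (Zero gap with public data).** *Assume A1, A3, and A4. Fix $N$, and let the community's exogenous data have any finitely supported joint law. Suppose that these data are announced as they occur. Then there is a rule with uniform admissible tariffs under which every profile of best responses is individually rational, is revenue adequate, and has cost exactly $V^N$.*

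This rule requires solving the centralized problem on the full scenario tree. The next section gives a rule whose design does not depend on $N$.

## V. Certified Pricing Rule and Properties

### A. Certified Pricing Rule (CPR)

By (3), the tariffs $P_n$ cover the utility bill in the large-community limit. For finite $N$, CPR posts them only when it can certify that they do.

Let $W_{i,t}(d)$ be household $i$'s least expected payment, given $\mathcal H_{i,t}$, over the intervals of its current window after $t$. Here $d$ is the demand carried forward, and the tariffs are the $P_n$. For $\eta>0$, define the tolerance
$$e_{i,t}=\Delta\big(\eta+\Pr(G_i>1/\eta\mid\mathcal H_{i,t})\big).$$
The probability term is zero when generation is bounded and $\eta$ is small. Minimizing over $c\in[m,M]$, set
$$\begin{aligned}c^-_{i,t}(d)&=\min\arg\min_c\ \{P_{n_t}(c-g_{i,t})+W_{i,t}(d-c)+e_{i,t}\,c\},\\ c^+_{i,t}(d)&=\max\arg\min_c\ \{P_{n_t}(c-g_{i,t})+W_{i,t}(d-c)-e_{i,t}\,c\}.\end{aligned}$$

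The coordinator keeps two fictitious remaining demands for each EV. Both equal $D$ on arrival, and they evolve by
$$d^{\rm lo}_{i,t+1}=d^{\rm lo}_{i,t}-c^+_{i,t}(d^{\rm lo}_{i,t}),\qquad d^{\rm hi}_{i,t+1}=d^{\rm hi}_{i,t}-c^-_{i,t}(d^{\rm hi}_{i,t}).$$
They define the charging bounds $l_{i,t}=c^-_{i,t}(d^{\rm lo}_{i,t})$ and $u_{i,t}=c^+_{i,t}(d^{\rm hi}_{i,t})$. Both bounds are zero at an idle charger.

**Definition 1 (Certified Pricing Rule).** *In each interval with $n_t\notin K$, test whether*
$$\sum_iP_{n_t}(l_{i,t}-g_{i,t})\ \ge\ P_\pi\Big(\sum_i(u_{i,t}-g_{i,t})\Big). \tag{5}$$
*Post $P_{n_t}$ if no test has failed up to and including interval $t$. Otherwise announce the failure and post $P_\pi$. If $N<N_0$, always post $P_\pi$.*

The constants $\eta$ and $N_0$ depend only on the model and are fixed in Appendix F. The tariffs and the functions $W_{i,t}$ come from single-household problems. Given them, each interval needs four scalar convex minimizations per household and a one-bit broadcast.

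### B. Household response to CPR

The test (5) involves only exogenous data. Each household therefore faces a tariff process that no charging decision affects.

**Proposition 4 (Bounds on best responses).** *Let $N\ge N_0$. Best responses exist. Almost surely, every best response satisfies $l_{i,t}\le c_{i,t}\le u_{i,t}$ as long as no test has failed.*

The possibility of a later failure changes the household's marginal cost of deferring by at most $e_{i,t}$. The bounds allow for every change of that size.

### C. Feasibility of CPR

**Proposition 5 (Individual rationality and revenue adequacy).** *For every $N$ and every profile of best responses, CPR is individually rational and revenue adequate.*

*Proof.* Every posted tariff is at most $P_\pi$. A household can therefore follow its stand-alone optimal policy at no greater cost.

When $P_\pi$ is posted, revenue adequacy follows from the subadditivity of $P_\pi$. In any other interval, (5) holds. Monotonicity of the tariffs and Proposition 4 then give
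$$\sum_iP_{n_t}(z_{i,t})\ge\sum_iP_{n_t}(l_{i,t}-g_{i,t})\ge P_\pi\Big(\sum_i(u_{i,t}-g_{i,t})\Big)\ge P_\pi(Z_t).\qquad\square$$

### D. Asymptotic optimality

For a set $A$ of intervals, let
$$Q(A)=\mathbb E\sum_{\text{jobs of one household}}\min\{D,\ \bar c\,|A\cap\text{window}|\}$$
be the largest mean energy that a household can charge during $A$. With no weather, we call the means $\theta_t=\mathbb Eg_{i,t}$ *generic* if
$$\sum_{t\in S}\theta_t\ne Q(A\cup S)-Q(A)\quad\text{for all disjoint }A,S\text{ with }S\neq\emptyset. \tag{6}$$

**Theorem 2 (Asymptotic optimality at every traffic level).** *Under A1–A4, CPR is individually rational and revenue adequate for every $N$. Uniformly over all profiles of best responses:*

*(a) $\operatorname{Gap}_N(\mathrm{CPR})\to0$.*

*(b) If $\mathbb Eg_{i,t}^2<\infty$ for all $t$, then $\operatorname{Gap}_N(\mathrm{CPR})=O(N^{-1/2})$.*

*(c) If there is no weather, (6) holds, and $\mathbb Ee^{s|g_{i,t}|}<\infty$ for some $s>0$ and all $t$, then $\operatorname{Gap}_N(\mathrm{CPR})=O(e^{-bN})$ for some $b>0$.*

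*The constants depend on the model, including $T$.*

Condition (6) excludes finitely many hyperplanes. For stationary generation and a given arrival model, it excludes only finitely many values of $\theta$. Light traffic is a special case, since $Q(A\cup S)-Q(A)\le\alpha\bar c\bar T|S|<\theta|S|$ under (1).

## VI. Conclusions

The light-traffic condition is a limitation of TPR and can be removed within uniform pricing. With a known model and conditionally i.i.d. households, convex tariffs achieve asymptotic optimality at every traffic level. They meet both pricing constraints exactly and do not rely on favorable tie-breaking.

We have not bounded $N_0$ or the offline design time polynomially in $T$. We also do not claim that $N^{-1/2}$ is the best possible rate for one-bit rules. Price-elastic loads and strategic reporting are left for future work.

## References

[1] M. Jeon, L. Tong, and Q. Zhao, "Price-based distributed scheduling of flexible demands in energy communities," arXiv:2607.15570, 2026.

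[2] M. Jeon, L. Tong, and Q. Zhao, "Threshold pricing for distributed scheduling of flexible demands in energy communities," arXiv:2608.27174, 2026.

[3] P. Chakraborty, E. Baeyens, P. P. Khargonekar, K. Poolla, and P. Varaiya, "Analysis of solar energy aggregation under various billing mechanisms," *IEEE Trans. Smart Grid*, vol. 10, no. 4, 2019.

[4] A. S. Alahmed and L. Tong, "Dynamic net metering for energy communities," *IEEE Trans. Energy Markets, Policy Regul.*, vol. 2, no. 3, 2024.

[5] R. Singh, P. R. Kumar, and L. Xie, "Decentralized control via dynamic stochastic prices: The independent system operator problem," arXiv:1605.08926, 2016.

[6] W. J. Baumol and T. Fabian, "Decomposition, pricing for decentralization and external economies," *Management Sci.*, vol. 11, no. 1, 1964.

[7] J. Lee, R. Henriquez-Auba, B. K. Poolla, and D. S. Callaway, "Pricing and energy trading in peer-to-peer zero marginal-cost microgrids," arXiv:2103.13530, 2021.

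[8] P. Jennergren, "A price schedules decomposition algorithm for linear programming problems," *Econometrica*, vol. 41, no. 5, 1973.

[9] Z. Ma, D. S. Callaway, and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Trans. Control Syst. Technol.*, vol. 21, no. 1, 2013.

[10] O. L. Mangasarian and R. R. Meyer, "Nonlinear perturbation of linear programs," *SIAM J. Control Optim.*, vol. 17, no. 6, 1979.

[11] M. P. Friedlander and P. Tseng, "Exact regularization of convex programs," *SIAM J. Optim.*, vol. 18, no. 4, 2007.

[12] J. T. Hawkins, "A Lagrangian decomposition approach to weakly coupled dynamic optimization problems and its applications," Ph.D. dissertation, MIT, 2003.

[13] X. Zhang and P. I. Frazier, "Restless bandits with many arms: Beating the central limit theorem," arXiv:2107.11911, 2021.

[14] N. Gast, B. Gaujal, and C. Yan, "Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality," *Math. Oper. Res.*, 2024.

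[15] C. Yan, W. Wang, and L. Ying, "Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation," arXiv:2410.15003, 2024.

[16] M. L. Dertouzos and A. K. Mok, "Multiprocessor on-line scheduling of hard-real-time tasks," *IEEE Trans. Softw. Eng.*, vol. 15, no. 12, 1989.

[17] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*, Princeton Univ. Press, 1956.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, 1970.

## Appendix: Proof of Theorems

We first record standard facts about one-dimensional convex minimization.

**Lemma 1.** *Let $f$ on $[0,\bar c]$ and $W$ on $[0,(\tau-1)\bar c]$ be convex and Lipschitz. For $d\in[0,\tau\bar c]$, let*
$$U(d)=\min_{c\in[m,M]}\{f(c)+W(d-c)\}.$$
*For $e\ge0$, let $c_e^-(d)$ be the smallest minimizer after adding $ec$ to the objective, and $c_e^+(d)$ the largest minimizer after subtracting $ec$.*

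1. *$U$ is convex, and $U'$ is the increasing rearrangement of the concatenation of $f'$ and $W'$. The maps $c_e^\pm$ are nondecreasing and 1-Lipschitz.*
2. *Let $\tilde W$ be convex with $\tilde W-W$ $e$-Lipschitz, and define $\tilde U$ from $f$ and $\tilde W$. Then $\tilde U-U$ is $e$-Lipschitz, and every minimizer for $\tilde W$ lies in $[c_e^-(d),c_e^+(d)]$.*
3. *$c_e^\pm(d)\to c_0^\pm(d)$ as $e\to0$.*

*Proof.* The minimum is attained by buying $d$ units from the two sources in increasing order of marginal cost. The extreme minimizers are the amounts bought from $f$ when ties always favor one source. Applying this to $f$ and to $f\pm ec$ gives 1.

Increasing rearrangement preserves pointwise order and commutes with adding constants, so $|\tilde U'-U'|\le e$. If $c>c_e^+$, the objective at $c$ exceeds that at $c_e^+$ by more than $e(c-c_e^+)$. Replacing $W$ by $\tilde W$ leaves this difference positive. The case $c<c_e^-$ is symmetric, which proves 2.

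Taking $\tilde W=W$ gives $c_e^-\le c_0^-\le c_0^+\le c_e^+$. Every limit point of $c_e^\pm$ as $e\to0$ is a minimizer for $e=0$, which proves 3. $\square$

Fix a filtration and an exogenous adapted process of convex Lipschitz tariffs $P_t$. Within a job's window, set $W_t=0$ if $\tau_t=1$. Otherwise let $W_t$ be the time-$t$ conditional expectation of $U_{t+1}$. Define $U_t$ by Lemma 1 with $f(c)=P_t(c-g_t)$. Telescoping shows that the expected cost of a schedule exceeds the optimum by
$$\mathbb E\sum_{t:\ \tau_t\ge1}\big[P_t(c_t-g_t)+W_t(d_t-c_t)-U_t(d_t)\big]. \tag{7}$$
Hence best responses exist, and they are exactly the schedules that almost surely choose a minimizer at each step. For admissible tariffs, Lemma 1(1) shows that $U_t$ and $W_t$ have slopes in $[\pi^-,\pi^+]$.

We also use two facts about costs. First, the community's cost is
$$\pi^-\sum_tZ_t+\Delta\sum_t(Z_t)_+, \tag{8}$$
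and the first term does not depend on the schedule. Second, changing one household's schedule changes its own bill, or the community's, by at most $B:=\pi^+\bar cT$ on each sample path.

### A. Proof of Proposition 1

(a) Let $\mathcal E$ be the event that $\sum_i(c^{\max}_{i,t}-g_{i,t})<0$ for all $t$. On $\mathcal E$, induction on $t$ shows that TPR follows $c^{\max}$ and never imports. By (8), it is optimal on such paths. Thus $\operatorname{Gap}_N\le B\Pr(\mathcal E^c)$, which tends to zero by the law of large numbers. If generation is bounded below, the summands are bounded above and have negative mean. Chernoff's bound then gives exponential decay.

(b) Take $\bar c=1$, $T=3$, $\bar T=2$, and $\alpha\in(0,1)$. Jobs arriving in intervals 1, 2, and 3 have (demand, window length) equal to $(2,2)$, $(2-\alpha,2)$, and $(\alpha,1)$, respectively. An arrival in interval 2 has probability $b=\alpha(1-\alpha)$. Let the $g_{i,t}$ be i.i.d. Bernoulli, independent of the arrivals, with mean
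$$\theta=\alpha+b(1-\alpha+\alpha^2).$$
Then $\alpha\bar c\bar T/\theta\to1$ as $\alpha\to0$.

Always charging $m$ gives mean loads $\alpha$, $\alpha+b(1-\alpha)$, and at most $b+\alpha^2=\alpha$. All are below $\theta$, so this schedule has expected imports $o(N)$.

In interval 2, we have $\mathbb Em=\alpha+b(1-\alpha)<\theta<\alpha+b=\mathbb EM$. So TPR posts $P_\pi$ with probability tending to one. The mean response to $P_\pi$ is $\alpha+b(1-\alpha+\alpha\theta)$, which exceeds $\theta$ by $\alpha b(\theta-\alpha)>0$. By (8), $\liminf_N\operatorname{Gap}_N\ge\Delta\alpha b(\theta-\alpha)$. $\square$

### B. Proof of Proposition 2

Take $\bar c=1$ and $T=4$. Each household receives one job, in interval 1. It is equally likely to be short, $(1,2)$, or long, $(2,4)$. Generation is $(\tfrac12,0,1,1)$ in the first model and $(\tfrac12,1,0,0)$ in the second.

In the first model, serve short jobs in interval 1 and long jobs in intervals 3 and 4. In the second, serve long jobs in intervals 1 and 2 and short jobs in interval 2. Both schedules have expected imports $o(N)$.

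Let $Nx$ and $Nx'$ be the expected first-interval energy given to short and long jobs. In each model, expected imports per household in interval 1 are at least $(x+x'-\frac12)_+$. Later imports are at least $\frac12-x$ in the first model and at least $\frac12-x'$ in the second. The two totals sum to at least
$$2(x+x'-\tfrac12)_++1-(x+x')\ge\tfrac12 .$$
The claim follows from (8). $\square$

### C. Proof of Proposition 3

*Step 1 (Polyhedrality).* Consider linear tariffs $\lambda_nz$ with arbitrary real $\lambda_n$. Drop the terms $\lambda_ng_t$, which do not depend on the schedule. By Lemma 1(1) and backward induction, $W_t$ depends only on $(n_t,\tau_t)$ and is piecewise linear with breakpoints at multiples of $\bar c$. By A2, the same functions arise in the filtration of the whole community.

Thus $W_t(d')-\lambda_nd'$ has a minimizer $k\bar c$ with an integer $k=k(n,\tau)$. It is optimal to charge the projection of $d-k\bar c$ onto $[m,M]$. There are finitely many schedules $c^j$ of this form.

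The set $y(\mathcal A)$ is convex, and every linear functional on it is minimized at some $y(c^j)$. By separation, $y(\mathcal A)=\operatorname{conv}\{y(c^j)\}$.

*Step 2 (Strict complementarity).* Problem (2) is therefore the linear program
$$\min_{x,I,O\ge0}\sum_np_n(\pi^+I_n-\pi^-O_n)\quad\text{s.t.}\quad\sum_jx_j\,y_n(c^j)=I_n-O_n\ \ \forall n,\qquad\sum_jx_j=1 .$$
Its dual maximizes $\nu$ subject to $\pi^-\le\lambda_n\le\pi^+$ for all $n$ and $\nu\le L(c^j)$ for all $j$.

By the Goldman–Tucker theorem [17], a solvable linear program has an optimal primal–dual pair in which each primal variable is positive exactly when its dual constraint is tight. Take such a pair, and let $c^s=\sum_jx_jc^j$. Then $\min L=v$ and $\operatorname{sign}y_n(c^s)=\sigma_n$. Moreover, $y(c^s)$ gives positive weight to exactly the generators of the face $y(\mathcal A_\lambda)$. It therefore lies in the relative interior of that face.

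Since $P_\pi(Z_t)\ge\lambda_{n_t}Z_t$, any centralized policy costs at least the sum of the households' expected linear payments. By Step 1, each of these is at least $v$, even with full information. Hence $V^N\ge Nv$.

*Step 3 (Error bound).* Let $\delta_0$ be the least nonzero absolute slope of the finitely many functions $W_t(d')-\lambda_nd'$, or $1$ if there is none. Given $c\in\mathcal A$, let $\rho_t$ be the distance from $c_t$ to the interval of minimizers at $d_t$. By (7), $L(c)-v\ge\delta_0\,\mathbb E\sum_t\rho_t$.

Define $c'$ recursively by projecting $c_t$ onto the interval of minimizers at the remaining demand $d'_t$ of $c'$. Then $c'\in\mathcal A_\lambda$. By Lemma 1(1),
$$|c_t-c'_t|\le\rho_t+|d_t-d'_t|\le\rho_t+\sum_{s<t}|c_s-c'_s| .$$
So $\Gamma=2^T/\delta_0$ suffices. $\square$

### D. Proof of Theorem 1

Let $\varphi(x)=|x|-\log(1+|x|)$. Then $\varphi(0)=0$, $|\varphi'|<1$, and $\varphi''(x)=(1+|x|)^{-2}$. Also, $\varphi$ is strictly increasing on $[0,\infty)$.

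*Step 1 (An auxiliary program).* For $\kappa>0$, put $h_n(z)=\kappa\ell_n(z)-\sigma_nz$ if $\sigma_n\ne0$, and $h_n(z)=z$ if $\sigma_n=0$. Let $\mathcal B$ be the set of $c\in\mathcal A_\lambda$ such that
$$\mathbb E_nh_n(z)\le0\ \text{ if }\sigma_n\ne0,\qquad\mathbb E_nh_n(z)=0\ \text{ if }\sigma_n=0. \tag{9}$$
By Proposition 3(2), we can fix $\kappa$ so small that $c^s\in\mathcal B$ with all inequalities strict.

For weights $a=(a_n)\ge0$, define
$$R^a_n(z)=\varphi(\ell_n(z))+a_n\big(\varphi(z)-\sigma_nz\big),\qquad R^a(c)=\sum_np_n\mathbb E_nR_n^a(z).$$
The set $\mathcal B$ is convex, closed, and bounded in $L^2$, so it is weakly sequentially compact. Each map $c\mapsto\mathbb E_nR^a_n(z)$ is convex and continuous, so it is weakly lower semicontinuous. Hence $R^a$ has a minimizer on $\mathcal B$.

Compare two minimizers with their midpoint. Strict convexity of $\varphi$ shows that, almost surely on each node $n$, they have the same $\ell_n(z)$. They also have the same $z$ if $a_n>0$. Therefore
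$$s_n(a):=\mathbb E_nR_n^a(z)$$
takes the same value at all minimizers. This quantity will be proportional to the coordinator's surplus at $n$.

*Step 2 (Choice of weights).* Call $a$ *good* if $s_n(a)>0$ whenever $a_n>0$. The zero vector is good. Choose a good $a$ with maximal support, and let $K=\{n:a_n=0\}$. We claim that $s_n(a)=0$ for all $n\in K$.

On $K$ we have $s_n(a)\ge0$. Suppose that $s_{n'}(a)>0$ for some $n'\in K$. Obtain $a^k$ from $a$ by setting its $n'$ coordinate to $1/k$, and let $c^{(k)}$ minimize $R^{a^k}$ on $\mathcal B$. Since $R^{a^k}-R^a=O(1/k)$ uniformly on $\mathcal B$, a subsequence of $c^{(k)}$ converges weakly to a minimizer of $R^a$.

Along this subsequence, lower semicontinuity gives $\liminf_ks_n(a^k)\ge s_n(a)$ for every $n$. So some $a^k$ is good and has larger support, a contradiction.

Let $c^\circ$ minimize $R^a$ on $\mathcal B$, and write $s_n=s_n(a)$. We have shown that
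$$s_n>0\ \text{ for }n\notin K,\qquad s_n=0\ \text{ and }\ \ell_n(z^\circ)=0\text{ a.s. on }n\ \text{ for }n\in K. \tag{10}$$

*Step 3 (Multipliers).* Let $\Phi(b)$ be the infimum of $R^a$ when the right-hand sides of (9) are replaced by $b_n$. The function $\Phi$ is convex and bounded below.

By Proposition 3(2), zero is in the relative interior of the projection of $y(\mathcal A_\lambda)$ onto the coordinates with $\sigma_n=0$. Mixing $c^s$ with a small weight on any other element of $\mathcal A_\lambda$ keeps the inequalities in (9) uniformly strict. Thus $0$ is in the relative interior of the domain of $\Phi$.

A proper convex function has a subgradient at every such point [18, Thm. 23.4]. Write the subgradient as $(-p_n\mu_n)_n$. Monotonicity of $\Phi$ gives $\mu_n\ge0$ when $\sigma_n\ne0$. For all $c\in\mathcal A_\lambda$,
$$R^a(c)+\sum_np_n\mu_n\mathbb E_nh_n(z)\ \ge\ R^a(c^\circ).$$
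At $c=c^\circ$ each term of the sum is nonpositive, so each term is zero.

Put $r_n=R_n^a+\mu_nh_n$ and $r(c)=\sum_np_n\mathbb E_nr_n(z)$. Then
$$c^\circ\text{ minimizes }r\text{ on }\mathcal A_\lambda,\qquad\mathbb E_nr_n(z^\circ)=s_n. \tag{11}$$

*Step 4 (The tariffs).* The functions $r_n$ are convex, vanish at zero, and have a common Lipschitz constant $\Lambda$. They are nonincreasing when $\sigma_n=1$ and nondecreasing when $\sigma_n=-1$. Hence all the functions $\lambda_nz+2\varepsilon r_n(z)$ are admissible for small $\varepsilon>0$, which implies
$$\varepsilon r_n\le\ell_n/2. \tag{12}$$
Fix such an $\varepsilon$ with $\varepsilon\Lambda\Gamma\le\frac12$. Define the admissible tariffs
$$P_n=P_\pi\quad(n\in K),\qquad P_n(z)=\lambda_nz+\varepsilon r_n(z)\quad(n\notin K).$$

*Step 5 (Proof of (3)).* Let $n\notin K$. If $\sigma_n=0$, then $y_n(c^\circ)=0$ by (9).

Otherwise, (9) gives $\sigma_ny_n(c^\circ)\ge\kappa\,\mathbb E_n\ell_n(z^\circ)\ge0$. If $y_n(c^\circ)$ were zero, then $\sigma_nz^\circ$ would be nonnegative with mean zero on $n$. This would force $z^\circ=0$ there, so $s_n=0$, contradicting (10).

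Thus $\operatorname{sign}y_n(c^\circ)=\sigma_n$, and $P_\pi(y_n(c^\circ))=\lambda_ny_n(c^\circ)$. By (11),
$$\mathbb E_nP_n(z^\circ)-P_\pi\big(y_n(c^\circ)\big)=\varepsilon s_n>0 .$$

*Step 6 (Proof of (4)).* For every $c\in\mathcal A$,
$$J(c)=L(c)+\varepsilon r(c)+\sum_{n\in K}p_n\mathbb E_n\big[\ell_n(z)-\varepsilon r_n(z)\big].$$
By (10) and (11), $J(c^\circ)=v+\varepsilon r(c^\circ)$. Proposition 3(3) and (11) give $r(c)\ge r(c^\circ)-\Lambda\Gamma(L(c)-v)$. With (12), this yields
$$J(c)-J(c^\circ)\ \ge\ \tfrac12\big(L(c)-v\big)+\tfrac12\sum_{n\in K}p_n\mathbb E_n\ell_n(z). \tag{13}$$
In particular, $c^\circ$ minimizes $J$.

For $n\notin K$, the function $P_n-\varepsilon a_n\varphi$ is convex. Also, $\varphi''\ge G^{-2}$ between $z$ and $z^\circ$. Therefore
$$J(c)-J(c^\circ)\ \ge\ J(c)+J(c^\circ)-2J\Big(\frac{c+c^\circ}2\Big)\ \ge\ \frac\varepsilon4\sum_{n\notin K}p_na_n\mathbb E_n\frac{(c-c^\circ)^2}{G^2}.$$
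Together with (13), this proves (4).

Finally, let $c$ minimize $J$. By (4), $L(c)=v$ and $c=c^\circ$ outside $K$. Moreover, $\ell_n(y_n(c))=0$ for every $n$. This follows from (4) and Jensen's inequality on $K$, and from (3) outside $K$. So the objective of (2) equals $L(c)+\sum_np_n\ell_n(y_n(c))=v$. $\square$

### E. Proof of Corollary 1

Let $w_t$ consist of all the community's data in interval $t$. Apply Theorem 1 to a representative household that draws an index $i$ uniformly from $\{1,\dots,N\}$, independently of the weather, and then receives household $i$'s data. This model satisfies A2.

An element of $\mathcal A$ is exactly a centralized schedule, and $y_n=Z_t/N$ at each node. Since $P_\pi$ is positively homogeneous, $Nv=V^N$.

The functional $J$ is the average of the households' expected bills, so its minimizers are exactly the profiles of best responses. By Theorem 1, each of them has cost $V^N$. Revenue adequacy follows from (3) outside $K$ and from subadditivity on $K$. Individual rationality follows from $P_n\le P_\pi$. $\square$

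### F. Choice of constants and proof of Proposition 4

*Step 1 (Choice of $\eta$).* Let $\eta\to0$ along the reciprocals of the integers. Then $e_{i,t}\to0$ almost surely. By Lemma 1(1), Lemma 1(3), and induction on $t$, the bounds $l_{i,t}$ and $u_{i,t}$ converge almost surely to their zero-tolerance versions.

The zero-tolerance $u_{i,t}$ is the time-$t$ charge of the schedule that takes the smallest minimizer before $t$ and the largest from $t$ on. By (7), this schedule minimizes $J$. Theorem 1 shows that this charge equals $c^\circ_{i,t}$ when $n_t\notin K$. The same argument applies to $l_{i,t}$.

Define
$$X^\pm_{i,t}=P_{n_t}(l_{i,t}-g_{i,t})-\pi^\pm(u_{i,t}-g_{i,t}).$$
Then $|X^\pm_{i,t}|\le2\pi^+G_i$. The test (5) holds exactly when $\sum_iX^\pm_{i,t}\ge0$ for both signs. By dominated convergence and (3), we can fix $\eta>0$ and $\gamma>0$ such that $\mathbb E_nX^\pm\ge2\gamma$ for all $n\notin K$.

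*Step 2 (Choice of $N_0$).* Given the whole weather path, the $X^\pm_{j,t}$ are i.i.d. in $j$ with mean $\mathbb E_{n_t}X^\pm$. Consider the event that $\sum_{j=1}^kX^\pm_{j,t}<\gamma k$ for some sign and some $t$ with $n_t\notin K$. Let $\beta_k$ be its largest conditional probability over the finitely many weather paths.

The law of large numbers gives $\beta_k\to0$. Under finite variance, Chebyshev's inequality gives $\beta_k=O(1/k)$. Under exponential moments, Chernoff's bound gives exponential decay. Fix $N_0$ so that, for all $N\ge N_0$,
$$\beta_{N-1}\le\eta\qquad\text{and}\qquad\gamma(N-1)\ge2\pi^+/\eta .$$

*Step 3 (The probability of failure).* Let $F_t$ be the event that a test has failed by interval $t$, and let $F=F_T$. Then $\Pr(F)\le\beta_N$.

Fix $i$. If a test fails and $G_i\le1/\eta$, then $\sum_{j\ne i}X^\pm_{j,t}<\gamma(N-1)$ for the corresponding $t$ and sign. Given the weather path, the other households' data are independent of household $i$'s. Hence
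$$\Pr(F\mid\mathcal H_{i,t})\le\beta_{N-1}+\Pr(G_i>1/\eta\mid\mathcal H_{i,t})\le e_{i,t}/\Delta .$$

Let $\mathcal I_{i,t}$ be the household's information, generated by $\mathcal H_{i,t}$ and $F_1,\dots,F_t$. On $F_t^c$,
$$\Pr(F\mid\mathcal I_{i,t})=\frac{\Pr(F\mid\mathcal H_{i,t})-\Pr(F_t\mid\mathcal H_{i,t})}{1-\Pr(F_t\mid\mathcal H_{i,t})}\le\Pr(F\mid\mathcal H_{i,t})\le\frac{e_{i,t}}\Delta. \tag{14}$$

*Step 4 (Marginal costs).* Let $\tilde U_t,\tilde W_t$ be the household's value functions under CPR and $\mathcal I_{i,t}$. Let $U_t,W_t$ be those under the tariffs $P_n$ and $\mathcal H_{i,t}$. By A2, conditioning on $\mathcal I_{i,t}$ instead of $\mathcal H_{i,t}$ does not change $W_t$.

We claim that $\tilde W_t-W_t$ and $\tilde U_t-U_t$ are Lipschitz with constant $\Delta\Pr(F\mid\mathcal I_{i,t})$. Argue backward from the deadline, where $\tilde W_t=W_t=0$. Before the deadline, the claim for $W_t$ follows from the tower property and
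$$\tilde W_t-W_t=\mathbb E[\tilde U_{t+1}-U_{t+1}\mid\mathcal I_{i,t}].$$
For $U_t$, there are two cases. On $F_t^c$ the two current tariffs agree, so Lemma 1(2) applies. On $F_t$ the constant is $\Delta$, and both functions have slopes in $[\pi^-,\pi^+]$. This proves the claim.

By (7), (14), and Lemma 1(2), every best response almost surely satisfies
$$c^-_{i,t}(d_{i,t})\le c_{i,t}\le c^+_{i,t}(d_{i,t})\quad\text{on }F_t^c .$$
The maps $d\mapsto d-c^\pm_{i,t}(d)$ are nondecreasing. Induction from the arrival therefore gives $d^{\rm lo}_{i,t}\le d_{i,t}\le d^{\rm hi}_{i,t}$ on $F_t^c$. Since the maps $c^\pm_{i,t}$ are also nondecreasing, $l_{i,t}\le c_{i,t}\le u_{i,t}$. $\square$

### G. Proof of Theorem 2

Feasibility is Proposition 5. Let $N\ge N_0$, and fix any best responses $c_i$.

*Step 1 (Comparison with $c^\circ$).* Let $\hat c_i\in\mathcal A$ be the schedule that household $i$'s policy produces if no failure is ever announced. On histories that have probability zero under CPR, extend the policy in any way that completes the jobs. Then $\hat c_i=c_i$ almost surely on $F^c$.

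Under CPR, $c_i$ costs no more in expectation than $c_i^\circ$. On $F^c$, the difference of their bills equals the difference of the bills of $\hat c_i$ and $c_i^\circ$ under the $P_n$. Both differences are bounded in absolute value by $B$. Hence
$$J(\hat c_i)-J(c^\circ)\le2B\beta_N .$$
So the left side of (4) for $\hat c_i$ is at most $\omega_N:=2BC\beta_N$.

*Step 2 (Community cost).* Let $\hat Z$ and $Z^\circ$ be the aggregate net consumptions under $(\hat c_i)$ and $(c_i^\circ)$. Since $V^N\ge Nv$, the gap of this profile is at most
$$B\beta_N+\frac1N\sum_i\big(L(\hat c_i)-v\big)+\sum_np_n\mathbb E_n\ell_n(\hat Z/N).$$
Use convexity of $\ell_n$ on $K$, and its Lipschitz bound outside $K$. By Step 1, the gap is at most
$$B\beta_N+\omega_N+\sum_{n\notin K}p_n\Big[\mathbb E_n\ell_n(Z^\circ/N)+\frac\Delta N\sum_i\mathbb E_n|\hat c_i-c_i^\circ|\Big]. \tag{15}$$

For $n\notin K$, Step 1 also gives $\mathbb E_n[(\hat c_i-c_i^\circ)^2/G_i^2]\le\omega_N/p_n$. By the Cauchy–Schwarz inequality, for every $k>0$,
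$$\mathbb E_n|\hat c_i-c_i^\circ|\le\min\Big\{k\sqrt{\omega_N/p_n}+\bar c\Pr(G>k\mid n),\ \ \sqrt{\omega_N\,\mathbb E_nG^2/p_n}\Big\}. \tag{16}$$
Moreover, $\ell_n(y_n(c^\circ))=0$ by (3), so
$$\mathbb E_n\ell_n(Z^\circ/N)\le\Delta\,\mathbb E_n\big|Z^\circ/N-y_n(c^\circ)\big|. \tag{17}$$
Given $n$, the variable $Z^\circ$ is a sum of $N$ i.i.d. terms with mean $y_n(c^\circ)$. The right sides of (16) and (17) do not depend on the chosen best responses.

*Step 3 (Rates).*

(a) We have $\beta_N\to0$ and $\omega_N\to0$. The bound (16) vanishes on letting $N\to\infty$ and then $k\to\infty$. The bound (17) vanishes by the $L^1$ law of large numbers. So (15) tends to zero.

(b) Now $\beta_N$ and $\omega_N$ are $O(1/N)$, and $\mathbb E_nG^2<\infty$. So (16) and (17) are both $O(N^{-1/2})$.

(c) We first show that (6) forces $\sigma_t\ne0$ for every $t$. Suppose that $\sigma_{t_0}=0$, and put
$$S=\{t:\lambda_t=\lambda_{t_0}\},\qquad A=\{t:\lambda_t<\lambda_{t_0}\}.$$
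Under deterministic linear prices, an optimal schedule almost surely fills the cheaper intervals of each window first. Hence $\sum_{t\in S}\mathbb Ec^s_t=Q(A\cup S)-Q(A)$. Proposition 3(2) gives $\mathbb Ec_t^s=\theta_t$ on $S$, which contradicts (6).

By (3), it follows that $\sigma_t\mathbb Ez_t^\circ>0$ for every $t\notin K$. So $\mathbb Ee^{-\zeta\sigma_tz_t^\circ}<1$ for some small $\zeta>0$. Using $x_+\le e^{\zeta x}/\zeta$, we obtain
$$\mathbb E\,\ell_t(Z_t^\circ/N)=\frac\Delta N\,\mathbb E(-\sigma_tZ_t^\circ)_+\le\frac\Delta{\zeta N}\Big(\mathbb Ee^{-\zeta\sigma_tz_t^\circ}\Big)^N .$$
The quantities $\beta_N$ and $\omega_N$, and hence the bound (16), also decay exponentially. Therefore so does (15). $\square$
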